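# An $n^{3/7}$ barrier for proper estimators under local smoothness in the bivariate current status model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bivariate current status model, higher order smoothing gives fast local rates, but the estimates need not be distribution functions. We determine what is lost by insisting on a proper distribution function. We work on the unit square, with an observation density bounded away from zero and infinity. Risks are maximized over interior points, and over distribution functions that are smooth on a small square of fixed size around the point.

Every proper estimator has maximal risk of order at least $n^{-3/7}$. This holds even if the distribution function is a polynomial of degree four on that square, where an improper estimator attains $n^{-1/2}$. Conversely, given three locally bounded derivatives, any estimator computed from half the sample can be made proper. The cost in local supremum risk, on a smaller square, is a constant factor and an additive term $n^{-3/7}$.

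For $s\ge3$ bounded derivatives, the minimax local supremum risk of proper estimators is therefore of exact order $(\log n/n)^{s/(2s+2)}+n^{-3/7}$. Without properness the second term is absent. If only a Taylor expansion with remainder of order $s$ at the point is assumed, properness costs a power of $n$ for every integer $s>4$.

## 1. Introduction

Let $(X,Y)$ be a hidden random vector with distribution function $F_0$, and let $(T,U)$ be a pair of inspection times, independent of $(X,Y)$. In the bivariate current status model we see $n$ independent copies $(T_i,U_i,\Delta_{i1},\Delta_{i2})$ of $(T,U,\Delta_1,\Delta_2)$, where
$$
\Delta_1=1_{\{X\le T\}},\qquad \Delta_2=1_{\{Y\le U\}}.
$$
Throughout, both pairs take values in $[0,1]^2$, and $(T,U)$ has a density $g$ with $0<g_0\le g\le g_1<\infty$ there. Our lower bounds hold when $g$ is known, and our estimators do not use it.

Since $E\{\Delta_1\Delta_2\mid T,U\}=F_0(T,U)$, every regression smoother gives an estimator of $F_0$. We call an estimator *proper* if all its realizations are bivariate distribution functions.

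Groeneboom [6] showed that a local average of the $\Delta_{i1}\Delta_{i2}$, the plug-in estimator, converges at rate $n^{1/3}$ under local second order smoothness conditions. He compared this improper estimator with the maximum likelihood estimator (MLE) and the smoothed MLE (SMLE). His concluding remarks indicate that a fourth order kernel should give the rate $n^{2/5}$, but that the estimate may then fail to be a distribution function. We ask whether such a failure can be avoided.

The lower bound of order $n^{-1/3}$ in [9] does not distinguish between proper and improper estimators. Global rates are known for the MLE [5], for spline sieves [13], and for the corresponding least squares estimator in regression [3].

The literature on correcting estimators suggests that properness is free. Projection improves a density estimator in $L_2$ [4], and rearrangement improves an estimator of a monotone function in $L_p$ [2]. Isotonic projection on a grid does not increase the maximal error on that grid [12]. In our model too, passing to a nearest distribution function in the supremum norm at most doubles the error in that norm.

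These comparisons concern global losses. The accuracy of a kernel estimator at a point, however, depends only on the smoothness near that point, and the estimator need not be told where $F_0$ is smooth. We show that this property is compatible with properness up to the rate $n^{3/7}$, and no further. We know of no earlier bound in this model that separates proper from improper estimators.

Section 2 gives the lower bound. Section 3 constructs a proper estimator that matches it. Section 4 derives the minimax rates and treats smoothness at a single point, where the obstruction appears immediately beyond the rate $n^{2/5}$ of [6]. The paper ends with remarks on other dimensions. Proofs are in the Appendix.

We write $B(z,r)$ for the closed square with midpoint $z$ and side $2r$, and $\|\cdot\|_{z,r}$ for the supremum norm on it.

## 2. A lower bound for proper estimators

**Theorem 2.1.** *Let $n^{-1/10}/80\le\rho\le1/80$, and let $\hat F_n$ be a proper estimator. There are a point $z\in[\frac14,\frac34]^2$ and a distribution function $F_0$, with a $C^\infty$ density on $[0,1]^2$, such that*

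(i) *on $B(z,\rho)$, $F_0$ is a polynomial of degree four, with all partial derivatives bounded by $24$;*

(ii) *for a constant $c>0$ depending only on $g_1$,*
$$
P_{F_0}\left\{|\hat F_n(z)-F_0(z)|\ge c\,\rho^{-2/7}n^{-3/7}\right\}\ge\tfrac15 .
$$

The example starts from a polynomial "density" that is negative on a thin ellipse. Put $\ell=4\rho\le1/20$, let $0<w\le\ell$, and write
$$
\xi=\frac{x-\frac12}{\ell},\qquad \eta=\frac{y-\frac12}{w},\qquad f_*(x,y)=aw^2(\xi^2+\eta^2-1).
$$
The integral of $f_*$ over $[0,1]^2$ is one if $a^{-1}=\frac1{12}+w^2\left(\frac1{12\ell^2}-1\right)$, and then $6\le a\le12$. Let $F_*(x,y)=\int_0^x\int_0^yf_*$.

The negative part can be filled with mass taken from the right or from the left. Fix a $C^\infty$ function $\psi$, supported in $[-\frac54,5]$, with
$$
|\psi'|\le1,\qquad \psi'=1\text{ on }[-1,1],\qquad \psi'\ge0\text{ on }(-\infty,2].
$$
Define
$$
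F_\pm=F_*\pm a\ell w^3\,\psi(\pm\xi)\psi(\eta),\qquad
f_\pm=\partial_1\partial_2F_\pm=aw^2\left\{\xi^2+\eta^2-1+\psi'(\pm\xi)\psi'(\eta)\right\}. \tag{2.1}
$$

Both $f_+$ and $f_-$ are nonnegative. For $(\xi,\eta)\in[-1,1]^2$ the product in braces equals $1$. Elsewhere $\xi^2+\eta^2\ge1$, and where the product is negative we have $\xi^2+\eta^2\ge4$. The perturbations $F_\pm-F_*$ are supported in $[\frac14,\frac34]^2$. Hence $F_+$ and $F_-$ are distribution functions with the same marginals. Moreover,
$$
F_+=F_*\ \text{ if }\xi\le-\tfrac54,\qquad F_-=F_*\ \text{ if }\xi\ge\tfrac54. \tag{2.2}
$$

For small $w$ the data cannot distinguish $F_+$ from $F_-$. An estimator that is accurate wherever the truth is locally a polynomial must then follow $F_*$ at both ends of the ellipse. This forces it to give negative mass to a rectangle between them.

**Remark 2.1.** The proof uses only that $\hat F_n$ gives nonnegative mass to one rectangle. It therefore covers the MLE, the sieved MLE, the SMLE with a nonnegative kernel and any bandwidth, and any projection onto the distribution functions. The third derivatives of $F_\pm$ are bounded on the whole unit square, uniformly in $n$ and $\rho$.

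## 3. Making an estimator proper

From now on $\rho\in(0,1/80]$ and $L\ge24$ are fixed. For $z\in[\rho,1-\rho]^2$, let $\mathcal F_s(z)$ consist of the distribution functions on $[0,1]^2$ that are $s$ times continuously differentiable on $B(z,\rho)$, with all derivatives of orders $1,\dots,s$ bounded by $L$ there. Nothing is assumed outside $B(z,\rho)$.

We shall fit smooth distribution functions on small patches and glue them together. As in Section 2, two fits in one horizontal band may imply negative mass for a strip between them. We then use fresh observations to decide which fit has to give way. Pairwise testing of estimators is a familiar device; see [1].

We need three lemmas. Let $\mu(R)$ be the average of $F_0$ over a rectangle $R\subset[0,1]^2$ with sides parallel to the axes and area $|R|>0$.

**Lemma 3.1.** *There is a statistic $\hat\mu(R)$, based on $n$ observations, such that $E\{\hat\mu(R)-\mu(R)\}^2\le C/(n|R|)$ for every distribution function $F_0$. Here $C$ depends only on $g_0$.*

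For a continuous function $Q$ on a compact interval $J$, put
$$
\operatorname{drop}_J Q=\max\{Q(v)-Q(v'):v,v'\in J,\ v\le v'\}.
$$
If $Q$ is smooth, a drop of size $\delta$ is visible in averages over intervals of length of order $\delta^{1/3}$.

**Lemma 3.2.** *Let $w>0$, and suppose that $|Q'''|\le M$ on the closed $w$-neighbourhood of $J$, that $\delta=\operatorname{drop}_JQ>0$, and that $Mw^3\le3\delta$. Then this neighbourhood contains non-overlapping intervals $V,V'$ of length $w$, with $V$ to the left of $V'$, such that*
$$
\Lambda Q\stackrel{\rm def}=\frac1w\int_{V'}Q-\frac1w\int_VQ\le-\frac\delta4 .
$$

The next lemma removes drops from a family of functions. Each function is moved only in proportion to its own tolerance, so that a bad fit cannot spoil a good one.

**Lemma 3.3.** *Let $H_0=0,H_1,\dots,H_N$ be continuously differentiable on $J=[v_0,v_1]$, with $H_j(v_0)=0$ and $H_0(v_1)\le\dots\le H_N(v_1)$. Let $\sigma_0=0$ and $\sigma_1,\dots,\sigma_N\ge0$ satisfy*
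$$
\operatorname{drop}_J(H_l-H_j)\le\sigma_j+\sigma_l,\qquad 0\le j<l\le N. \tag{3.1}
$$
*Then there are continuous functions $\bar H_j$, equal to $H_j$ at $v_0$ and $v_1$, such that every $\bar H_j-\bar H_{j-1}$ is nondecreasing and $\sup_J|\bar H_j-H_j|\le2^{N+1}\sigma_j$.*

We now define the estimator. Let $N=\lceil16/\rho\rceil$ and $I_j=[\frac{j-1}N,\frac jN]$. On $[0,1]$ put $\theta_0=0$ and
$$
\theta_j(x)=N\int_{I_j}1_{\{x\le t\}}\,dt,\qquad \chi_j=\theta_j-\theta_{j-1},\qquad 1\le j\le N.
$$
The $\chi_j$ are tent functions (half a tent for $j=1$), and their sum is one on $[0,1-1/N]$. The support of $\chi_j$ is $J_j=[\frac{j-2}N,\frac jN]\cap[0,1]$. Let $\lambda_j$ be the uniform distribution function on $J_j$, and put
$$
J_j^+=\left[\tfrac{j-3}N,\tfrac{j+1}N\right]\cap[0,1],\qquad W_{jk}=J_j^+\times J_k^+ .
$$

Let $\tilde F$ be any estimator based on the first $\lfloor n/2\rfloor$ observations. All statistics $\hat\mu$ below use the remaining observations.

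**Step 1: local fits.** Consider the distribution functions on $[0,1]^2$ that are three times continuously differentiable on $W_{jk}$, with third derivatives bounded by $L$ there. Among them choose $F_{jk}$ to minimize, up to $1/n$, the supremum distance to $\tilde F$ on $W_{jk}$. For measurability, choose it from a fixed countable subset that is dense for this distance.

**Step 2: masses.** We have $\int\theta_j(x)\theta_k(y)\,dF_0=\mu(I_j\times I_k)$. Hence
$$
m_{jk}=\int\chi_j(x)\chi_k(y)\,dF_0(x,y)
$$
is a signed sum of at most four rectangle averages. Let $\hat m_{jk}$ be the positive part of the corresponding sum of statistics $\hat\mu$.

**Step 3: tests.** Fix a row $k$ with $3\le k\le N-1$, and suppress it in the notation. Put
$$
P_j(v)=N\int_{I_j}F_{jk}(t,v)\,dt=\int\theta_j(x)1_{\{y\le v\}}\,dF_{jk}(x,y).
$$
For $1\le j<l\le N$ let $\delta_{jl}=\operatorname{drop}_{J_k}(P_l-P_j)$, which is at most $1$. If $\delta_{jl}>0$, apply Lemma 3.2 to $P_l-P_j$ with
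$$
M=2L,\qquad w=\min(N^{-1},L^{-1/3})\,\delta_{jl}^{1/3}.
$$
With the resulting $V,V'\subset J_k^+$ and $\Lambda$, compute the residuals
$$
R_i=\hat\mu(I_i\times V')-\hat\mu(I_i\times V)-\Lambda P_i,\qquad i\in\{j,l\}.
$$
We *charge* the amount $\delta_{jl}$ to the index with the larger $|R_i|$, and to both in case of a tie. Let $\tau_j$ be the largest amount charged to $j$, or zero if there is none.

**Step 4: marginals.** In the same row, put $H_0=0$ and
$$
H_j(v)=\int_{[0,v]}\chi_k\,dP_j+e_j\lambda_k(v),\qquad v\in J_k,
$$
where $e_j$ makes $H_j$ equal to $\hat m_{1k}+\dots+\hat m_{jk}$ at the right endpoint of $J_k$.

The function $\chi_k1_{[v,v']}$ takes values in $[0,1]$, and its upper level sets are intervals. Integrating over the levels gives
$$
\operatorname{drop}_{J_k}(H_l-H_j)\le\delta_{jl}+|e_j|+|e_l|.
$$
Thus (3.1) holds with $\sigma_j=\tau_j+|e_j|$. For $j=0$ it holds because $P_l$ is nondecreasing.

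Apply Lemma 3.3 and put $G^{(2)}_{jk}=\bar H_j-\bar H_{j-1}$, extended by constants outside $J_k$. This is the distribution function of a measure of mass $\hat m_{jk}$ on $J_k$. In the rows $k\in\{1,2,N\}$ put $G^{(2)}_{jk}=\hat m_{jk}\lambda_k$.

Repeating Steps 3 and 4 with the coordinates interchanged gives functions $G^{(1)}_{jk}$, with mass $\hat m_{jk}$ on $J_j$.

**Step 5: gluing.** Let $\Gamma_{jk}$ be a copula of the normalized measure $\chi_j(x)\chi_k(y)\,dF_{jk}(x,y)$, or any copula if this measure vanishes. Put
$$
G(t,u)=\sum_{j,k=1}^N\hat m_{jk}\,\Gamma_{jk}\left(\frac{G^{(1)}_{jk}(t)}{\hat m_{jk}},\frac{G^{(2)}_{jk}(u)}{\hat m_{jk}}\right), \tag{3.2}
$$
where terms with $\hat m_{jk}=0$ are zero. This is the distribution function of a nonnegative measure. If its mass exceeds one, divide by the mass. Otherwise place the missing mass at $(1,1)$. The result is our estimator $\hat F_n$.

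**Theorem 3.1.** *The estimator $\hat F_n$ is proper and does not depend on $z$. For all $n\ge2$, $z\in[\rho,1-\rho]^2$ and $F_0\in\mathcal F_3(z)$,*
$$
E\|\hat F_n-F_0\|_{z,\rho/4}\le C\left\{E\|\tilde F-F_0\|_{z,\rho/2}+n^{-3/7}\right\}, \tag{3.3}
$$
*where $C$ depends only on $\rho$, $L$ and $g_0$. If also $\partial_1\partial_2F_0\ge\gamma>0$ on $B(z,\rho)$, then (3.3) holds with $n^{-1/2}$ in place of $n^{-3/7}$, and with $C$ depending also on $\gamma$.*

## 4. Minimax rates

Define
$$
\mathcal R_n(s)=\inf_{\hat F_n}\ \sup_{z\in[\rho,1-\rho]^2}\ \sup_{F_0\in\mathcal F_s(z)}E\|\hat F_n-F_0\|_{z,\rho/4},
$$
and let $\mathcal R_n^{\rm prop}(s)$ be the same quantity with the infimum restricted to proper estimators.

**Theorem 4.1.** *For fixed $\rho\le1/80$, $L\ge24$ and integer $s\ge3$, as $n\to\infty$,*
$$
\mathcal R_n(s)\asymp\left(\frac{\log n}n\right)^{s/(2s+2)},\qquad
\mathcal R_n^{\rm prop}(s)\asymp
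\begin{cases}(\log n/n)^{s/(2s+2)},&3\le s\le6,\\ n^{-3/7},&s\ge7.\end{cases}
$$
*If $\mathcal F_4(z)$ is restricted to functions that are polynomials of degree at most four on $B(z,\rho)$, the unrestricted minimax risk is $O(n^{-1/2})$ and the proper minimax risk is of exact order $n^{-3/7}$. Both statements with the order $n^{-3/7}$ also hold for the pointwise loss $|\hat F_n(z)-F_0(z)|$.*

**Remark 4.1.** It is essential that one estimator has to serve all $z$. If $z$ were given in advance, projection onto $\mathcal F_s(z)$ in the norm $\|\cdot\|_{z,\rho/4}$ would give a proper estimator with the unrestricted rate.

A kernel estimator needs less than smoothness on a fixed square: a Taylor expansion at the point suffices. Let $\mathcal T_s(z)$ consist of the distribution functions $F_0$ on $[0,1]^2$ for which some polynomial $p$ of degree less than $s$ satisfies
$$
|F_0(\zeta)-p(\zeta)|\le L|\zeta-z|^s,\qquad \zeta\in[0,1]^2 .
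$$

**Theorem 4.2.** *Let $s\ge5$ be an integer. The maximal risk*
$$
\sup_{z\in[1/4,3/4]^2}\ \sup_{F_0\in\mathcal T_s(z)}E|\hat F_n(z)-F_0(z)|
$$
*is $O(n^{-s/(2s+2)})$ for a piecewise polynomial estimator. For every proper estimator it is at least $c\,n^{-3s/(7s+2)}$, where $c>0$ depends only on $s$, $L$ and $g_1$.*

Both exponents equal $2/5$ at $s=4$, and $3s/(7s+2)<s/(2s+2)$ exactly when $s>4$. Under this pointwise condition, the rate $n^{2/5}$ in [6] is thus the last of the rates $n^{s/(2s+2)}$ that a proper estimator could share.

## 5. Concluding remarks

The obstruction arises because a long thin rectangle ties together estimates at points that are far apart. In dimension one, Steps 3 and 4 are not needed. One rescales each measure $\chi_j\,dF_j$ to mass $\hat m_j$ and adds the results, and the proof gives (3.3) with $n^{-1/2}$ in place of $n^{-3/7}$.

In dimension $d\ge2$ the example extends by taking densities proportional to
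$$
|\xi|^2-1+\psi'(\pm\xi_1)\prod_{i=2}^d\psi'(\xi_i),
$$
with scale $\ell$ in the first coordinate and $w$ in the others. For fixed $\rho$, the polynomial gives negative mass of order $w^{d+1}$ to the box $|\xi_1|\le\frac32$, $|\xi_i|\le(2d)^{-1/2}$, $i\ge2$. The divergence between the two samples is $O(nw^{3d+1})$. The proof of Theorem 2.1 then gives a lower bound of order $n^{-(d+1)/(3d+1)}$ for the maximal risk.

We have not proved matching upper bounds for $d\ge3$ or for Theorem 4.2. Our lower bounds are minimax statements, in which $F_0$ and $z$ vary with $n$, so they do not settle the conjectures in [6] about limits at a fixed $F_0$. Finally, the constant in (3.3) is large, and the estimator of Section 3 is meant to determine the rate rather than to be used in practice.

## 6. Appendix

**Proof of Theorem 2.1.** Since
$$
f_*=a\left\{(w/\ell)^2(x-\tfrac12)^2+(y-\tfrac12)^2-w^2\right\},
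$$
$f_*$ and its derivatives are bounded by $24$ on the unit square. The same then holds for the derivatives of $F_*$.

Consider the rectangle $|\xi|\le\frac32$, $|\eta|\le\frac12$. Let $z_1,z_2$ be its left corners and $z_3,z_4$ its right corners. By (2.2) and $\rho=\ell/4$, property (i) holds for $F_+$ at $z_1,z_2$, and for $F_-$ at $z_3,z_4$. The integral of $f_*$ over the rectangle is
$$
a\ell w^3\left(\tfrac94+\tfrac14-3\right)\le-3\ell w^3 .
$$
Since $\hat F_n$ gives the rectangle nonnegative mass, at least one of the events
$$
A_j=\left\{|\hat F_n(z_j)-F_*(z_j)|\ge\tfrac34\ell w^3\right\},\qquad j=1,\dots,4,
$$
occurs for every sample.

Given $(T,U)=(t,u)$, the four outcomes of $(\Delta_1,\Delta_2)$ have as probabilities the masses of the four quadrants at $(t,u)$. The marginals of $F_+$ and $F_-$ agree, so each of these probabilities differs between them by $|F_+(t,u)-F_-(t,u)|$.

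If this difference is nonzero, then $(t,u)\in[\frac14,\frac34]^2$. Each quadrant then contains a corner square of side $\frac14$, on which $f_\pm=f_*\ge6(\frac1{16}-\frac1{400})$. All four probabilities therefore exceed $1/50$. Let $P_\pm$ be the laws of the sample. Bounding the Kullback–Leibler divergence of one observation by its chi-square divergence, we get from (2.1)
$$
\mathrm{KL}(P_+,P_-)\le200\,g_1n\iint(F_+-F_-)^2\le C_0\,n\ell^3w^7,
$$
where $C_0$ depends only on $g_1$.

Take $w=\kappa(n\ell^3)^{-1/7}$, with $0<\kappa^7\le\min\{20^{-10},2/(25C_0)\}$. Then $w\le\ell$, because $n\ell^{10}\ge20^{-10}$. By Pinsker's inequality, the total variation distance between $P_+$ and $P_-$ is at most $1/5$. As in Le Cam's two-point method,
$$
P_+(A_1)+P_+(A_2)+P_-(A_3)+P_-(A_4)\ge P_+(A_1\cup A_2)+P_+(A_3\cup A_4)-\tfrac15\ge\tfrac45 .
$$
One of the four terms on the left is at least $1/5$. In each of them $F_*(z_j)$ is the true value, by (2.2). Since $\ell w^3=\kappa^3\ell^{-2/7}n^{-3/7}$, this proves (ii). $\Box$

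**Proof of Lemma 3.1.** We use nearest neighbour quadrature. Rescale the coordinates so that $R$ becomes the unit square, and put $\nu=n|R|$. Let $\Omega$ be the event that $R$ contains an observation point. Off $\Omega$ put $\hat\mu(R)=0$. This contributes at most $e^{-g_0\nu}\le C/\nu$ to the mean squared error.

On $\Omega$, let $i(\zeta)$ be the index of the observation point in $R$ nearest to $\zeta$ in the maximum norm, with ties broken by index. Let $d(\zeta)$ be its distance to $\zeta$, and put
$$
\hat\mu(R)=\int_{[0,1]^2}\Delta_{i(\zeta)1}\Delta_{i(\zeta)2}\,d\zeta .
$$
For $x\le1$, the part of $B(\zeta,x)$ in the unit square has area at least $x^2$. Also $d(\zeta)\le1$ on $\Omega$. Hence
$$
P\{\Omega,\ d(\zeta)\ge x\}\le e^{-g_0\nu x^2},\qquad x\ge0. \tag{6.1}
$$

Given the observation points, the variance of $\hat\mu(R)$ is at most $\iint1_{\{i(\zeta)=i(\zeta')\}}\,d\zeta\,d\zeta'$. If $i(\zeta)=i(\zeta')$, then $d(\zeta)$ or $d(\zeta')$ is at least half the distance from $\zeta$ to $\zeta'$. By (6.1), the expected conditional variance is at most $C/\nu$.

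For the bias, let $\omega_x(\zeta)$ be the oscillation of the rescaled $F_0$ on $B(\zeta,x)\cap[0,1]^2$. Monotonicity in each coordinate gives $\int\omega_x\le4x$. On $\Omega$, the absolute conditional bias is at most
$$
\sum_{j\ge0}\int1_{\{d(\zeta)\ge j/\sqrt\nu\}}\,\omega_{(j+1)/\sqrt\nu}(\zeta)\,d\zeta .
$$
By Minkowski's inequality and (6.1), the $L_2$ norm of this expression on $\Omega$ is at most
$$
4\nu^{-1/2}\sum_{j\ge0}(j+1)e^{-g_0j^2/2}\le C\nu^{-1/2}.\qquad\Box
$$

**Proof of Lemma 3.2.** Choose $v<v'$ in $J$ with $Q(v)-Q(v')=\delta$.

Suppose first that $Q'(y)\le-\delta/(2w)$ for some $y\in[v,v']$. Take $V=[y-w,y]$ and $V'=[y,y+w]$. By Taylor's formula,
$$
\Lambda Q=\frac1w\int_0^w\{Q(y+x)-Q(y-x)\}\,dx\le wQ'(y)+\frac{Mw^3}{12}\le-\frac\delta4 .
$$

Otherwise $Q'>-\delta/(2w)$ on $[v,v']$, so that $v'-v>2w$. Take $V=[v,v+w]$ and $V'=[v'-w,v']$. The average of $Q$ over $V$ is at least $Q(v)-\delta/4$, and its average over $V'$ is at most $Q(v')+\delta/4$. Hence $\Lambda Q\le-\delta/2$. $\Box$

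**Proof of Lemma 3.3.** We first show how to insert one function. Let $H$ and $D$ be continuous and vanish at $v_0$. Suppose that $D$ is nondecreasing, that $0\le H(v_1)\le D(v_1)$, and that $H$ and $D-H$ have drop at most $\tau$. Define
$$
K_1(v)=\min_{u\in J}\left\{H(u)+(D(v)-D(u))_+\right\},
$$
$$
K_2=(D-D(v_1)+H(v_1))_+,\qquad K_3=\min\{D,H(v_1)\}.
$$
The first formula is a one-sided version of McShane's extension [7]. The bounds on the drops give
$$
H-\tau\le K_1\le H,\qquad K_2\le H+\tau,\qquad K_3\ge H-\tau .
$$
Also $K_2=K_3=H$ at both endpoints. So
$$
\bar H=\max\{K_2,\min(K_1,K_3)\}
$$
agrees with $H$ at the endpoints and satisfies $|\bar H-H|\le\tau$. Each $K_i$ is a nondecreasing $1$-Lipschitz function of $D(v)$, and hence so is $\bar H$. Thus $\bar H$ and $D-\bar H$ are continuous and nondecreasing.

Now add a linear function $H_{N+1}$, vanishing at $v_0$ and so steep that all $H_{N+1}-H_j$ are nondecreasing. Put $\sigma_{N+1}=0$, and start with $\bar H_0=0$ and $\bar H_{N+1}=H_{N+1}$. Insert the indices $1,\dots,N$ in order of nondecreasing $\sigma_j$.

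Suppose that after $r$ insertions the constructed functions have the required endpoint values and nondecreasing successive differences, and that $|\bar H_i-H_i|\le(2^{r+1}-2)\sigma_i$. Let $j$ be the next index, and let $i<j<l$ be its nearest constructed neighbours. Then $\sigma_i,\sigma_l\le\sigma_j$. By (3.1), the functions $H=H_j-\bar H_i$ and $D=\bar H_l-\bar H_i$ meet the conditions above with
$$
\tau=2\sigma_j+2(2^{r+1}-2)\sigma_j=(2^{r+2}-2)\sigma_j .
$$
Taking $\bar H_j=\bar H_i+\bar H$ completes the induction. $\Box$

**Proof of Theorem 3.1.** Fix $z$ and $F_0\in\mathcal F_3(z)$. Call $(j,k)$ *regular* if $W_{jk}\subset B(z,\rho/2)$. This implies $3\le j,k\le N-1$. Put
$$
\varepsilon_1=2\|\tilde F-F_0\|_{z,\rho/2}+\frac1n,\qquad \varepsilon_2=\sum_{j,k}|\hat m_{jk}-m_{jk}| .
$$
Lemma 3.1 gives $E\varepsilon_2\le Cn^{-1/2}$. For regular $(j,k)$, the function $F_0$ belongs to the class in Step 1, so $|F_{jk}-F_0|\le\varepsilon_1$ on $W_{jk}$.

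Let $\phi_1$ be $\theta_j$ or $\chi_j1_{[0,t]}$, and let $\phi_2$ be $\theta_k$ or $\chi_k1_{[0,u]}$, where $t,u\in[0,1]$. Then $\phi_i(x)=\nu_i([x,1])$ for signed measures $\nu_1,\nu_2$ of total variation at most $2$, supported in $J_j$ and $J_k$ respectively. By Fubini's theorem, for regular $(j,k)$,
$$
\left|\int\phi_1(x)\phi_2(y)\,d(F_{jk}-F_0)\right|=\left|\iint(F_{jk}-F_0)\,d\nu_1\,d\nu_2\right|\le4\varepsilon_1 . \tag{6.2}
$$

*The charges.* Condition on the first half of the sample. Let $(j,k)$ be regular, and consider a test in row $k$ between $j$ and any other index $l$, with drop $\delta>0$. Define $P_i^0$ as $P_i$, with $F_0$ in place of the fit, and put $r_i=\Lambda P_i^0-\Lambda P_i$. Lemma 3.1 gives
$$
E(R_i-r_i)^2\le\frac C{nw},\qquad i\in\{j,l\}.
$$
Regularity gives $|r_j|\le2\varepsilon_1$.

For $i<i'$ the function $P_{i'}^0-P_i^0$ is nondecreasing, because $\theta_{i'}\ge\theta_i$. So $\Lambda$ is nonnegative on it. Together with Lemma 3.2 this gives
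$$
b\stackrel{\rm def}=|r_l-r_j|\ge\delta/4 .
$$
If $\delta\ge32\varepsilon_1$, then $|r_j|\le b/4$ and $|r_l|\ge3b/4$. In that case $j$ can be charged only if $|R_i-r_i|\ge b/4$ for $i=j$ or $i=l$. By Chebyshev's inequality, this has conditional probability at most
$$
\frac C{nwb^2}\le\frac C{n\delta^{7/3}}. \tag{6.3}
$$
The conditional expectation of the amount charged to $j$ in this test is therefore at most
$$
32\varepsilon_1+\min\left\{\delta,\frac C{n\delta^{4/3}}\right\}\le32\varepsilon_1+Cn^{-3/7}. \tag{6.4}
$$

Suppose in addition that $\partial_1\partial_2F_0\ge\gamma$ on $B(z,\rho)$. The function $|\theta_l-\theta_j|$ dominates $\chi_j$ or $\chi_{j+1}$, and each of these has integral $1/N$ and support in $J_j^+$. The nondecreasing difference of $P_j^0$ and $P_l^0$ then has slope at least $\gamma/N$ on $J_k^+$, so $b\ge\gamma w/N$. The left side of (6.3) is now at most $C/(n\delta)$, and the last term of (6.4) improves to $C/n$.

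Let $\varepsilon$ be the sum of $\varepsilon_1$, $\varepsilon_2$ and all row and column charges to regular pairs. The number of tests depends only on $N$. Hence
$$
E\varepsilon\le C\left(E\varepsilon_1+n^{-3/7}\right),
$$
with $n^{-1/2}$ in place of $n^{-3/7}$ under the additional assumption. It remains to show that $\|\hat F_n-F_0\|_{z,\rho/4}\le C\varepsilon$.

*The marginals.* In row $k$ put
$$
H_j^0(v)=\int\theta_j(x)\chi_k(y)1_{\{y\le v\}}\,dF_0(x,y).
$$
For regular $(j,k)$, (6.2) gives $|e_j|\le4\varepsilon_1+\varepsilon_2$ and $|H_j-H_j^0|\le8\varepsilon_1+\varepsilon_2$. By Lemma 3.3,
$$
\sup_{J_k}|\bar H_j-H_j^0|\le C\varepsilon . \tag{6.5}
$$
The analogous bound holds for the columns.

*The glued function.* Let $(t,u)\in B(z,\rho/4)$, say $(t,u)\in I_p\times I_q$. Since $4/N\le\rho/4$, all pairs $(j,k)$ with $|j-p|\le1$ and $|k-q|\le1$ are regular. We compare (3.2) with
$$
F_0(t,u)=\sum_{j,k}\int_{[0,t]\times[0,u]}\chi_j(x)\chi_k(y)\,dF_0(x,y).
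$$
Terms with $j>p+1$ or $k>q+1$ vanish in both sums. For $j<p$ we have $J_j\subset[0,t]$ and $G^{(1)}_{jk}(t)=\hat m_{jk}$, and similarly for $k<q$. Recall that a copula satisfies $\Gamma(1,v)=\Gamma(v,1)=v$.

The terms with $j<p$ and $k<q$ therefore contribute at most $\varepsilon_2$ to the difference. For each $k\in\{q,q+1\}$, the terms with $j<p$ telescope and contribute
$$
\bar H_{p-1}(u)-H_{p-1}^0(u),
$$
computed in row $k$. This is bounded by (6.5), whether or not the pairs further to the left are regular. The terms with $k<q$ and $j\in\{p,p+1\}$ are handled in the same way.

Four terms remain, with $j\in\{p,p+1\}$ and $k\in\{q,q+1\}$. By Sklar's theorem,
$$
\int_{[0,t]\times[0,u]}\chi_j\chi_k\,dF_{jk}=m'\,\Gamma_{jk}(\alpha'/m',\beta'/m'),
$$
where $m'$ is the mass of $\chi_j\chi_k\,dF_{jk}$, and $\alpha',\beta'$ are its marginal distribution functions at $t$ and $u$. By (6.2), the left side is within $4\varepsilon_1$ of the corresponding term for $F_0$. By (6.2) and (6.5), the numbers $m',\alpha',\beta'$ are within $C\varepsilon$ of
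$$
m=\hat m_{jk},\qquad \alpha=G^{(1)}_{jk}(t),\qquad \beta=G^{(2)}_{jk}(u).
$$
A copula is $1$-Lipschitz in each argument (see [8] for this and for Sklar's theorem). Consequently
$$
\left|m\,\Gamma_{jk}\left(\frac\alpha m,\frac\beta m\right)-m'\,\Gamma_{jk}\left(\frac{\alpha'}{m'},\frac{\beta'}{m'}\right)\right|\le|\alpha-\alpha'|+|\beta-\beta'|+3|m-m'|,
$$
also when one of the masses is zero. Thus $|G(t,u)-F_0(t,u)|\le C\varepsilon$.

Finally $\sum m_{jk}\le1$, so the normalization in Step 5 changes $G(t,u)$ by at most $\varepsilon_2$. $\Box$

**Proof of Theorem 4.1.** The unrestricted rate is the classical regression rate of [10]. We recall the argument.

Partition $[0,1]^2$ into squares $A$ of side $h$. On each square, fit a polynomial of degree less than $s$ to the $\Delta_{i1}\Delta_{i2}$ by least squares, and truncate the fit to $[0,1]$. Call the result $\tilde F_{n,h}$.

Consider the Gram matrix of the rescaled monomials on $A$, divided by $nh^2$. Its expectation lies between $g_0$ and $g_1$ times a fixed positive definite matrix. By Bernstein's inequality, the eigenvalues of all these matrices are bounded away from zero and infinity outside an event of probability $Ch^{-2}e^{-cnh^2}$. Outside that event, the untruncated fit reproduces polynomials and puts weights $O(1/(nh^2))$ on $O(nh^2)$ observations. Hoeffding's inequality, applied to the coefficients given the observation points, then yields
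$$
\sup_A|\tilde F_{n,h}-F_0|\le C\inf_{\deg p<s}\sup_A|F_0-p|+Z_A,\qquad P\{Z_A>x\}\le Ce^{-cnh^2x^2}. \tag{6.6}
$$

If $h\le\rho/2$, every square meeting $B(z,\rho/2)$ lies in $B(z,\rho)$. Taking $h\asymp(\log n/n)^{1/(2s+2)}$ gives
$$
E\|\tilde F_{n,h}-F_0\|_{z,\rho/2}\le C\left(\frac{\log n}n\right)^{s/(2s+2)},
$$
uniformly in $z$ and $F_0\in\mathcal F_s(z)$. In the polynomial case, fits of degree four with fixed $h\le\rho/2$ give $Cn^{-1/2}$. Applying Theorem 3.1 to these estimators, computed from half the sample, gives all upper bounds for proper estimators.

Theorem 2.1 gives the lower bounds of order $n^{-3/7}$, for the pointwise loss and hence for the supremum loss.

For the remaining lower bound, let $z=(\frac12,\frac12)$ and $h=(\log n/n)^{1/(2s+2)}$. Let $\varphi$ be a smooth, compactly supported function with $\varphi(0)=1$. Add to the uniform distribution function one of $M\asymp h^{-2}$ bumps $\kappa h^s\varphi((\cdot-z_j)/h)$, with disjoint supports in $B(z,\rho/4)$.

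For small $\kappa$, the resulting functions belong to $\mathcal F_s(z)$, and they are at least $\kappa h^s$ apart. The Kullback–Leibler divergence of each sample law from the one under the uniform distribution is at most $C\kappa^2nh^{2s+2}\le\frac1{10}\log M$. The multiple hypothesis bound [11, Theorem 2.5] now gives $\mathcal R_n(s)\ge ch^s$. $\Box$

**Proof of Theorem 4.2.** For the upper bound, apply (6.6) to the square containing $z$, with $h\asymp n^{-1/(2s+2)}$.

For the lower bound, use the proof of Theorem 2.1 with $\rho$ replaced by $\rho_n=n^{-3/(7s+2)}/80$. This is in the permitted range, since $3/(7s+2)\le1/10$. We get
$$
\ell w^3=20^{2/7}\kappa^3n^{-3s/(7s+2)}=20^{2/7}80^s\kappa^3\rho_n^s .
$$
For sufficiently small $\kappa$, therefore, $|F_\pm-F_*|\le L\rho_n^s$ everywhere. The pair $(F_0,z)$ selected in that proof satisfies $F_0=F_*$ on $B(z,\rho_n)$, and $F_*$ has degree $4<s$. Hence $F_0\in\mathcal T_s(z)$. The error at $z$ is at least $\frac34\ell w^3$ with probability at least $1/5$, which proves the bound. $\Box$
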